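# From Collision Queries to Learned Features: Polynomial-Time Learning of Collision Detection for Ordered Kinematic Trees under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned collision detector replaces an exact geometric test by a classifier trained on its answers. Tubul, Tamar, Solovey and Salzman gave such a detector a statistical guarantee, at a cost exponential in the number $d$ of joints, and asked for more efficient learners. We give one that runs in polynomial time and needs no model of the robot.

Consider any tree of revolute and prismatic joints, listed with parents before children, whose collisions are decided by $n$ pairs of simple shapes. Self-collisions are included. From yes/no collision checks at configurations of its choice, our algorithm computes in time $\mathrm{poly}(d,n,1/\varepsilon)$, with high probability, a classifier with error at most $\varepsilon$ on a uniformly random configuration. It is not given the tree, the kinematic parameters or the shapes, and it assumes no clearance. Under the learning-with-errors assumption, polynomial time is impossible if the learner sees only random configurations, or if it must succeed under every distribution.

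The same algorithm learns intersections and majorities of $k$ halfspaces on the uniform Boolean cube, from membership queries, in time $\mathrm{poly}(d,k,1/\varepsilon)$. Our polynomials have high degree, and the results are theoretical.

## I. Introduction

A motion planner searches a robot's configuration space (C-space) for a path that avoids collisions. It usually sees that space only through a *collision detector* (CD), which tells whether one given configuration is free [2]. A *learned collision detector* (LCD) is a classifier trained on such answers and then used in their place [3], [4].

Tubul et al. [1] supplied LCDs with a statistical guarantee. Their learner draws random configurations, labels them with the exact CD, and trains a support vector machine (SVM) on a fixed grid of Gaussian features. It uses no model of the robot. For $d$ joints, clearance $\delta$ and error $\varepsilon$, it uses $(\sqrt d/\delta)^d$ features, and its sample bound has order $(\sqrt d/\delta)^{9d/4}/\varepsilon^2$. They close by asking whether other features or other learning algorithms can give similar guarantees at lower cost.

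For arbitrary subsets of the cube the exponential is unavoidable, since the $2^d$ corners can be labeled independently. The question is therefore about the C-spaces of actual robots: *can a learner that sees a robot only through its CD finish in polynomial time?*

We answer it for trees of revolute and prismatic joints, listed with parents before children, whose collisions are decided by $n$ pairs of simple shapes. The answer depends on how the learner obtains its labels and on the distribution under which error is measured. Below, "hard" means that no polynomial-time learner exists under the learning-with-errors (LWE) assumption.

| | Random configurations only | Chosen configurations allowed |
|---|---|---|
| Uniform distribution | hard (Thm. 5) | **time $\mathrm{poly}(d,n,1/\varepsilon)$** (Thm. 3) |
| Arbitrary distribution | hard (Thm. 5) | hard (Thm. 6) |

Without any assumption, every bounded feature map fixed in advance has exponentially small margin on some such robot (Thm. 4). Our algorithm therefore learns its features. It does so one joint at a time, by querying pairs of configurations that differ in the first $i$ joints and agree in the rest.

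We review earlier work in Sec. II and fix our tools in Sec. III. Sec. IV states the positive results, and Sec. V gives the algorithm and its analysis. Sec. VI contains the lower bounds, and Sec. VII discusses limitations.

## II. Related Work

### A. Learning-Based Collision Detection in Motion Planning

Fastron [3] combines a kernel classifier with active sampling. Das and Yip [4] raised its accuracy on a seven-joint arm from about 75% to over 95% by building the forward kinematics into the kernel. Han et al. [5] decompose the C-space along the kinematic chain. Both improvements use a model of the robot. Tensor trains, the form that our features take, have been fitted from function evaluations for robot optimization problems [6].

The guarantee of [1] comes from a margin bound. Sharper margin bounds for SVMs [7] improve the dependence on $\varepsilon$, but leave the margin itself unchanged. We know of no earlier polynomial-time guarantee for learning the collisions of a robot with unknown kinematics.

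### B. Learning with Queries

Goldreich and Levin [8] and Kushilevitz and Mansour [9] find the large Fourier coefficients of a function, using query pairs of the kind we use. Jackson [10] combined this search with boosting to learn DNF formulas. We follow that plan, but our search works without a fixed basis.

Functions whose prefix-by-suffix matrices have low rank can be learned with queries [11]. Gopalan, Klivans and Meka [12] treat functions for which the rows of these matrices have a small cover, and our Lemma 4 is their construction. Neither condition holds for general self-collisions (Sec. IV-C).

For any function of $k$ halfspaces on the Boolean cube, [12] gives time $(dk/\varepsilon)^{O(k)}$. For intersections, time $d^{O(\log k/\varepsilon^2)}$ is possible without queries [13], and Kwek and Pitt [14] give an efficient algorithm that queries points outside the Boolean cube. To our knowledge, Cor. 2 is the first fully polynomial bound with queries confined to the cube.

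Our feature search is a sampled form of the tensor-train singular value decomposition [15]. Its closest relative is the improper agnostic learner for quantum matrix product states of Bakshi et al. [16], which also sweeps along a chain and discards small eigenvalues. The outer loop is potential-based boosting [17].

The lower bounds transfer known methods to robots: orthogonality bounds on margins [18], learning with rounding and periodic neurons [19], [20], and the signature technique of Angluin and Kharitonov [21].

## III. Algorithmic Background

### A. Classification

The C-space is $\mathcal X=[0,1]^d$. The label $f(x)$ is $+1$ on the measurable forbidden space $\mathcal X_{\rm forb}$ and $-1$ elsewhere. Unless stated otherwise, probabilities, inner products and $\|\cdot\|_2$ refer to the uniform distribution. The *error* and the *hinge loss* of $h:\mathcal X\to\mathbb R$ are
$$\operatorname{err}(h)=\Pr[fh\le0],\qquad \mathcal L(h)=\mathbb E\max(0,1-fh).$$
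The classifier $\operatorname{sign}h$ is wrong with probability at most $\operatorname{err}(h)$.

A *query* returns $f(x)$ at a point chosen by the learner. The learned classifier must be computable in polynomial time without queries. In upper bounds, an arithmetic operation, a uniform random draw and a query each cost one step. Throughout, $\varepsilon,\xi\in(0,1)$, and $\tilde O$ hides factors logarithmic in the parameters and in $1/\xi$.

We use the median-of-means estimator. It estimates the mean of a variable with second moment at most $1$ to within $\alpha\le1$, with probability $1-\xi$, from $O(\alpha^{-2}\log(2/\xi))$ samples.

### B. Two Facts from Geometry

The group $SE(3)$ of rigid motions is a six-dimensional variety in $\mathbb R^{12}$.

**Fact 1** (sign patterns [22])**.** Any $m\ge1$ polynomials of bounded degree on $\mathbb R^{12}$ take $O(m^6)$ sign patterns on $SE(3)$.

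**Fact 2** (packing [23], [24, Lemma 5.14])**.** Suppose a family of subsets of a finite set has $O(m^6)$ different traces on every $m\geq1$ points, and let $\eta\in(0,1)$. A subfamily whose members pairwise differ on more than an $\eta$ fraction of the points has $O(\eta^{-6})$ members.

### C. Learning with Errors

Only Thms. 5 and 6 use the following assumption.

**Assumption (LWE).** For every constant $c$ there are a polynomially bounded, efficiently computable modulus $q=q(k)\ge k^c$ and an efficiently samplable integer noise $e$ with $|e|\le q/k^c$ such that the following holds. Let $s\in\{\pm1\}^k$ be uniform and secret. No randomized polynomial-time algorithm distinguishes, with non-negligible advantage, independent samples $(a,\;s\cdot a+e\bmod q)$ with uniform $a\in\mathbb Z_q^k$ from uniform samples of $\mathbb Z_q^k\times\mathbb Z_q$.

This form follows from standard LWE with polynomial modulus [25], [26]. That in turn follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [27].

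## IV. Theoretical Framework

We first show that the collisions of a kinematic tree have a polynomial soft margin in a suitable norm. We then show that a margin in this norm can be exploited efficiently.

### A. Definitions

**Definition 1 (ordered kinematic tree).** The links are $0,1,\dots,d$, and link $0$ is the world. Link $j\ge1$ has a parent $\operatorname{par}(j)<j$. The poses are
$$T_0=I,\qquad T_j(x)=T_{\operatorname{par}(j)}(x)\,B_j\,Z_j(\theta_j(x_j)).$$
Here $B_j\in SE(3)$ is fixed, and $Z_j(\theta)$ is a rotation by $\theta$ about a fixed axis or a translation by $\theta$ along one. The function $\theta_j:[0,1]\to\mathbb R$ is monotone. For a rotation its values lie in an interval of length $2\pi$.

**Definition 2 (scene).** A *primitive* is a subset of $\mathbb R^3$ defined by a Boolean formula in at most six polynomial inequalities of degree at most two. A *scene* is an ordered kinematic tree with a list of $n\ge1$ *tests*. A test consists of primitives $K,K'$ attached to links $j,l$, and it *fires* at $x$ if $T_j(x)K\cap T_l(x)K'\ne\emptyset$. A configuration is forbidden if some test fires.

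Triangles, boxes, balls and cylinders are primitives, and obstacles are primitives on link $0$. The model covers self-collisions, mobile bases, teams of robots, and movable obstacles whose poses are among the coordinates. Nothing is assumed about link lengths or singular configurations.

Divide $[0,1]$ into $N$ equal intervals. A *step function of resolution $N$* is constant on each of the resulting $N^d$ cells. At *cut* $i$ we write $x=(p,z)$, with *prefix* $p=(x_1,\dots,x_i)$ and *suffix* $z=(x_{i+1},\dots,x_d)$.

**Definition 3 (chain norm).** For a step function $F$, let $F^{(i)}$ be the matrix of the values $N^{-d/2}F(p,z)$, with one row per prefix cell and one column per suffix cell. Put
$$\|F\|_{\rm ch}=\max_{0\le i<d}\|F^{(i)}\|_*,$$
where $\|\cdot\|_*$ is the sum of the singular values.

Every $F^{(i)}$ has Frobenius norm $\|F\|_2$. Hence, if all these matrices have rank at most $W$,
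$$\|F\|_2\le\|F\|_{\rm ch}\le\sqrt W\,\|F\|_2. \tag{1}$$
For two step functions $F,R$ and any cut $i$, duality of matrix norms gives
$$|\langle F,R\rangle|\le\|F\|_{\rm ch}\,\|R^{(i)}\|_{\rm op}. \tag{2}$$

### B. Theorems

We sketch the first two proofs here and give them in full in the Appendix and in Sec. V.

**Theorem 1 (Margin in the chain norm).** There is an absolute constant $C$ with the following property. Let $\mathcal X'\subseteq\mathcal X_{\rm forb}$ be the forbidden space of a scene with $d$ joints and at most $n$ tests. For every integer $N\ge Cdn/\varepsilon$ there is a step function $F$ of resolution $N$ with
$$\|F\|_{\rm ch}\le Cn\,(dn/\varepsilon)^3,\qquad \mathcal L(F)\le2\Pr[\mathcal X_{\rm forb}\setminus\mathcal X']+\varepsilon.$$

*Proof (sketch).* At any cut, a single test depends on the prefix only through one rigid motion. By Facts 1 and 2, polynomially many prefixes then represent all the others. Each test is thus close to a function of low rank at every cut, and we add these functions. ∎

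**Theorem 2 (Learning the features).** Let $f:\mathcal X\to\{\pm1\}$ be measurable. Given an integer $N\ge1$, a bound $\Lambda\ge1$ and $\varepsilon,\xi$, Alg. 2 makes $\tilde O(d^9N^2(\Lambda/\varepsilon)^{10})$ queries and runs in time $\mathrm{poly}(d,N,\Lambda,1/\varepsilon,\log(1/\xi))$. With probability at least $1-\xi$, its output $h$ satisfies
$$\operatorname{err}(h)\le\mathcal L(F)+\varepsilon$$
for every step function $F$ of resolution $N$ with $\|F\|_{\rm ch}\le\Lambda$.

*Proof (sketch).* We boost. In each round we sweep over the cuts and discard the directions in which the current residual has small singular values. Few directions survive, and by (2) the discarded ones are almost uncorrelated with $F$. ∎

Together these give our main result.

**Theorem 3 (Polynomial-time LCD).** Suppose $\mathcal X_{\rm forb}$ is the forbidden space of a scene with $d$ joints and at most $n$ tests. Given only $d,n,\varepsilon,\xi$ and queries, one can compute in time $\mathrm{poly}(d,n,1/\varepsilon,\log(1/\xi))$ an LCD whose error under the uniform distribution is at most $\varepsilon$ with probability at least $1-\xi$. The number of queries is $\tilde O((dn/\varepsilon)^{42})$.

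*Proof.* Apply Thm. 1 with $\mathcal X'=\mathcal X_{\rm forb}$ and accuracy $\varepsilon/2$. Then apply Thm. 2 with accuracy $\varepsilon/2$, $N=O(dn/\varepsilon)$ and $\Lambda=O(n(dn/\varepsilon)^3)$. ∎

If shallow collisions may be missed, the cost does not depend on the complexity of the shapes.

**Corollary 1 (Arbitrary shapes).** Let each link of an ordered kinematic tree, the world included, carry an arbitrary compact set of diameter at most $1$. Let any list of link pairs be checked for intersection. Given $\delta\in(0,1]$, call a forbidden configuration *shallow* if no checked intersection contains a ball of radius $\delta$. In time $\mathrm{poly}(d,1/\delta,1/\varepsilon,\log(1/\xi))$ one can compute from queries an LCD whose uniform error is at most $2\Pr[\text{shallow}]+\varepsilon$, with probability at least $1-\xi$.

*Proof.* In the frame of each link, take the grid cubes of side $\delta/2$ that lie inside its shape. Testing these for the checked pairs gives a scene with $O(d^2\delta^{-6})$ tests and forbidden space $\mathcal X'\subseteq\mathcal X_{\rm forb}$. A cube has diameter less than $\delta$, so the center of a $\delta$-ball inside two links lies in a chosen cube of each. Thus $\mathcal X_{\rm forb}\setminus\mathcal X'$ contains only shallow configurations. Apply Thms. 1 and 2. ∎

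**Corollary 2 (Halfspaces).** Let $f:\{0,1\}^d\to\{\pm1\}$ indicate that at least $t$ of $k$ unknown linear inequalities hold, where $1\le t\le k$ and the coefficients are arbitrary reals. Under the uniform distribution, $f$ can be learned to error $\varepsilon$, with probability $1-\xi$, from queries in $\{0,1\}^d$ in time $\mathrm{poly}(d,k,1/\varepsilon,\log(1/\xi))$.

The proof is in the Appendix.

### C. Discussion

The label $f$ itself need not have small covers. Take $d/2$ pairs of sliders, where sliders $j$ and $j+d/2$ collide if $|x_j-x_{j+d/2}|\le1/d$. At the middle cut, two prefixes that differ by more than $2/d$ in half their coordinates disagree on a constant fraction of suffixes. There are exponentially many prefixes that pairwise differ in this way. The *number* of firing tests is close to having low rank, but the CD does not report it. Thm. 2 needs only the label.

Monotone functions $\theta_j$ let the results cover every product distribution with known continuous marginals. Replacing each coordinate by the value of its distribution function gives another scene, with the uniform distribution.

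The guarantee in [1] holds for every C-space, and on configurations of clearance $\delta$ it holds for every distribution. Ours requires a kinematic tree, a product distribution and chosen queries. In return it takes polynomial time and never computes a clearance.

## V. LCD with Statistical Guarantees

### A. Finding Features

Let $\iota(t)\in\mathbb R^N$ be $\sqrt N$ times the indicator vector of the interval containing $t$. Its coordinates are orthonormal functions on $[0,1]$.

Alg. 1 receives query access to a function $r:\mathcal X\to[-1,1]$. It builds vectors $v_i$ and $u_i$ of functions of the first $i$ coordinates, guided by the matrices
$$G_i=\mathbb E\big[r(p,z)\,r(p',z)\,v_i(p)\,v_i(p')^{\top}\big]. \tag{3}$$
Here $p,p'$ are independent uniform prefixes and $z$ is a shared uniform suffix. The shared suffix is the only place where we need chosen queries.

> **Algorithm 1: Sweep$(r,N,\tau,\xi)$**
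>
> 1. Set $u_0=1$.
> 2. For $i=1,\dots,d-1$:
>    - Set $v_i=u_{i-1}\otimes\iota(x_i)$.
>    - Compute a symmetric estimate $\hat G_i$ of $G_i$, to within $\tau^2/4$ in operator norm.
>    - Let the rows of $Q_i$ be orthonormal eigenvectors spanning the eigenspaces of $\hat G_i$ with eigenvalue at least $3\tau^2/4$.
>    - If $Q_i$ has more than $2/\tau^2$ rows, return $0$. Otherwise set $u_i=Q_iv_i$.
> 3. Set $v_d=u_{d-1}\otimes\iota(x_d)$.
> 4. Compute an estimate $\hat\beta$ of $\beta=\mathbb E[rv_d]$, to within $\tau$ in Euclidean norm.
> 5. Return $g=\hat\beta\cdot v_d$.

Each of the $d$ estimates uses fresh samples and may fail with probability $\xi/d$. Empty vectors are allowed and give $g=0$. The output is stored as $Q_1,\dots,Q_{d-1},\hat\beta$, and evaluating it takes $d$ matrix-vector products.

**Lemma 1 (Sweep).** Let $\tau\in(0,1)$. Alg. 1 evaluates $r$ at $\tilde O(dN^2\tau^{-8})$ points and uses $\mathrm{poly}(d,N,1/\tau,\log(1/\xi))$ further operations. With probability at least $1-\xi$, its output satisfies
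$$\langle r,g\rangle\ge\|g\|_2^2-\tau\|g\|_2 \tag{4}$$
and, for every step function $F$ of resolution $N$,
$$|\langle F,r-g\rangle|\le d\tau\,\|F\|_{\rm ch}. \tag{5}$$

*Proof.* By induction, the coordinates of each $v_i$ and each $u_i$ are orthonormal. This uses the independence of $x_i$ from the earlier coordinates and the orthonormality of the rows of $Q_i$. It does not depend on the accuracy of the estimates.

*Cost.* The dimension of $v_i$ is at most $D=2N/\tau^2$. Since $|r|\le1$ and $p,p'$ are independent, each entry of the random matrix in (3) has second moment at most $1$. We estimate the entries on and above the diagonal to within $\tau^2/(8D)$, by median of means from one common sample, and mirror them. This takes $\tilde O(N^2\tau^{-8})$ evaluations and gives operator-norm error at most $\tau^2/8$. The other $\tau^2/8$ allows for an approximate diagonalization. The entries of $rv_d$ also have second moment at most $1$, so $\beta$ costs no more.

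From now on, assume all estimates succeed.

*Few directions are kept.* We have $G_i=\mathbb E_z[b(z)b(z)^\top]$, where $b(z)=\mathbb E_p[r(p,z)v_i(p)]$. So $G_i$ is positive semidefinite, and Bessel's inequality gives $\operatorname{tr}G_i\le1$. Each row $y$ of $Q_i$ has $y^\top G_iy\ge\tau^2/2$. There are therefore at most $2/\tau^2$ rows, and the algorithm does not return early. Also,
$$y^\top G_iy\le\tau^2|y|^2\qquad\text{for all }y\in\ker Q_i. \tag{6}$$

*The discarded directions are harmless.* For $0\le i<d$, let $P_i$ be the orthogonal projection onto the functions $u_i(p)\cdot\psi(z)$, where $\psi$ is a vector of step functions of the suffix. Then $P_0$ projects onto all step functions, and $P_{d-1}r=\beta\cdot v_d$.

For $1\le i<d$, the range of $P_{i-1}$ consists of the functions $v_i(p)\cdot\psi(z)$. Hence $P_{i-1}-P_i$ projects onto those for which $\psi$ takes values in $\ker Q_i$.

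Put $R_i=(P_{i-1}-P_i)r$, and let $\varphi(p)$ and $\psi(z)$ be scalar step functions of norm $1$. The projection $P_{i-1}-P_i$ sends $\varphi\psi$ to $(y\cdot v_i)\psi$, for some $y\in\ker Q_i$ with $|y|\le1$. By Cauchy–Schwarz and (6),
$$\langle R_i,\varphi\psi\rangle=\mathbb E_z\big[(y\cdot b(z))\,\psi(z)\big]\le(y^\top G_iy)^{1/2}\le\tau.$$
Thus $\|R_i^{(i)}\|_{\rm op}\le\tau$. Now write
$$\langle F,r-g\rangle=\sum_{i=1}^{d-1}\langle F,R_i\rangle+\langle F,(\beta-\hat\beta)\cdot v_d\rangle.$$
By (2) and (1), each of these $d$ terms has absolute value at most $\tau\|F\|_{\rm ch}$. This proves (5).

Finally, $\|g\|_2=|\hat\beta|$ and $\langle r,g\rangle=\beta\cdot\hat\beta\ge|\hat\beta|^2-\tau|\hat\beta|$, which is (4). ∎

### B. From Features to a Classifier

Let $\rho(t)=\min(1,\max(0,1-t))$. One evaluation of the residual $f\rho(fh)$ costs one query.

> **Algorithm 2: Learn$(\varepsilon,\xi,N,\Lambda)$**
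>
> 1. Set $h=0$, $\tau=\varepsilon/(8d\Lambda)$, $\kappa=\varepsilon/(2\Lambda)$ and $T=\lfloor2/\kappa^2\rfloor+1$.
> 2. Repeat $T$ times:
>    - Set $g=\text{Sweep}(f\rho(fh),N,\tau,\xi/T)$.
>    - If $\|g\|_2<\kappa$, return $h$. Otherwise replace $h$ by $h+g$.
> 3. Return $h$.

**Lemma 2 (Correctness).** Alg. 2 has the properties stated in Thm. 2.

*Proof.* There are $O(\Lambda^2/\varepsilon^2)$ sweeps, so the cost bounds follow from Lemma 1. With probability at least $1-\xi$ all sweeps succeed. Assume they do.

Define
$$\ell(t)=\int_t^\infty\rho(s)\,ds,\qquad\Phi(h)=\mathbb E\,\ell(fh).$$
Then $\Phi\ge0$ and $\Phi(0)=1/2$. Since $\rho$ is $1$-Lipschitz, $\ell(t+s)\le\ell(t)-\rho(t)s+s^2/2$. With $r=f\rho(fh)$, inequality (4) gives
$$\Phi(h)-\Phi(h+g)\ge\langle r,g\rangle-\tfrac12\|g\|_2^2\ge\tfrac12\|g\|_2^2-\tau\|g\|_2.$$
At an update we have $\|g\|_2\ge\kappa\ge4\tau$, so $\Phi$ drops by at least $\kappa^2/4$. As $T\kappa^2/4>1/2$, the algorithm returns from inside the loop.

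At that point $\|g\|_2<\kappa$. For any $F$ with $\|F\|_{\rm ch}\le\Lambda$, (1) and (5) give
$$\langle F,r\rangle\le\Lambda\kappa+d\tau\Lambda<\varepsilon.$$
Since $0\le\rho\le1$, and $\rho(t)=1$ for $t\le0$,
$$\operatorname{err}(h)\le\mathbb E\,\rho(fh)=\langle F,r\rangle+\mathbb E\big[\rho(fh)(1-fF)\big]\le\varepsilon+\mathcal L(F).\qquad∎$$

### C. Unknown Scene Complexity

The learner does not need to know $n$.

> **Algorithm 3: Adaptive$(\varepsilon,\xi)$**
>
> For $j=1,2,\dots$:
>
> 1. Set $\xi_j=2^{-j-1}\xi$ and $h=\text{Learn}(\varepsilon/8,\xi_j,2^j,2^j)$.
> 2. Label $m_j=\lceil12\varepsilon^{-1}\ln(1/\xi_j)\rceil$ fresh uniform configurations.
> 3. If $fh\le0$ on at most $\varepsilon m_j/2$ of them, return $h$.

**Lemma 3 (Convergence).** For every C-space, Alg. 3 returns a classifier of uniform error above $\varepsilon$ with probability at most $\xi/2$. For a scene with $n$ tests, with probability at least $1-\xi$ it returns one of error at most $\varepsilon$ in time $\mathrm{poly}(d,n,1/\varepsilon,\log(1/\xi))$.

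*Proof.* By Chernoff's bound, round $j$ accepts a classifier of error above $\varepsilon$ with probability at most $e^{-\varepsilon m_j/8}\le\xi_j$. These bounds sum to $\xi/2$.

Consider the first $j$ for which $2^j$ exceeds both the resolution and the norm bound of Thm. 1 at accuracy $\varepsilon/8$. Then $2^j=\mathrm{poly}(d,n,1/\varepsilon)$. By Thm. 2, this round has $\operatorname{err}(h)\le\varepsilon/4$ except with probability $\xi_j$. Such an $h$ is rejected with probability at most $e^{-\varepsilon m_j/12}\le\xi_j$. Finally, $2\xi_j\le\xi/2$. ∎

## VI. Lower Bounds

For $s\in\{\pm1\}^d$, the *column* $s$ is a serial chain of $d$ revolute joints on a common vertical axis. Joint $j$ turns by $2\pi s_jx_j$. The last link carries a ball of radius $1/2$, centered at $(1,0,0)$ when $x=0$. The only obstacle is the wall of points with first coordinate at least $1/2$. This scene has one test, and its label satisfies
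$$f_s(x)=+1\iff\cos(2\pi\,s\cdot x)\ge0. \tag{7}$$

There are only $2^d$ columns, so $O(d/\varepsilon)$ random samples suffice to learn one if time is unlimited. As in [1], the *clearance* of a configuration is its distance to the configurations with the opposite label. Full proofs of the next three theorems are in the Appendix.

**Theorem 4 (Fixed features).** Let $\phi$ be a measurable map from $\mathcal X$ to the unit ball of a separable Hilbert space. There is a column $s$ with the following property. If $\|\alpha\|=1$, $b\in\mathbb R$, and $f_s(x)(\langle\alpha,\phi(x)\rangle+b)\ge\gamma$ for all $x$ of clearance at least $1/(8\sqrt d)$, then $\gamma\le2^{1-d/2}$.

*Proof (sketch).* The columns give $2^{d-1}$ orthogonal functions, and $\phi$ cannot correlate with them all. ∎

In the next two theorems, the learner is a randomized Turing machine that may read as many bits of each sample as it likes.

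**Theorem 5 (Random configurations).** Assume LWE. No polynomial-time learner that sees only labeled, uniformly random configurations achieves error at most $0.49$, with probability at least $1/2$, on every column.

*Proof (sketch).* The label (7) is a rounded inner product with the secret $s$, and can be simulated from LWE samples. ∎

**Theorem 6 (Arbitrary distributions).** Assume LWE. Give a learner both queries and labeled samples from an unknown distribution $\mathcal D$. No such learner with running time $\mathrm{poly}(d,n)$ achieves error at most $0.49$ under $\mathcal D$, with probability at least $1/2$, for every scene and every $\mathcal D$. This holds even if all joints are prismatic.

*Proof (sketch).* We add joints that collide unless their positions encode a digital signature of the other joints. Queries then reveal nothing that the samples did not. ∎

## VII. Conclusion and Future Work

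For ordered kinematic trees and the uniform distribution, an LCD with a statistical guarantee can be learned in polynomial time from yes/no queries alone. Under LWE, a learner restricted to random samples cannot do this, whatever features it uses. This gives a formal reason for sampling actively when no kinematic model is available.

The result has clear limits. Its exponents are far from practical, and we report no experiments. In Thm. 3 our bound on evaluation time exceeds the cost of running the $n$ tests with a known model. Only in Cor. 1 is the cost independent of geometric complexity. The guarantee is an average over configurations, so it does not certify a path, and it is uninformative when the free volume is below $\varepsilon$.

We leave two questions open. The first is whether the order of the joints can be learned as well. The second concerns the lower bounds, whose robots are highly redundant: random samples may suffice for arms whose axes are in general position.

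## Appendix

### A. Prefix Covers

In this subsection, prefixes and suffixes stand for grid cells. The construction is from [12].

**Lemma 4.** Let $c$ be a $\{0,1\}$-valued step function, and let $W\ge1$. Suppose that at every cut $1\le i<d$ there is a map $\pi_i$ from prefixes to prefixes, with at most $W$ values, such that
$$\Pr_z[c(p,z)\ne c(\pi_i(p),z)]\le\eta\qquad\text{for all }p.$$
Then some $\{0,1\}$-valued step function $\tilde c$ of the same resolution has $\Pr[\tilde c\ne c]\le d\eta$ and $\|\tilde c\|_{\rm ch}\le\sqrt W$.

*Proof.* Let $\sigma_0$ be the empty prefix, and put
$$\sigma_i=\pi_i(\sigma_{i-1},x_i),\qquad\tilde c(x)=c(\sigma_{d-1},x_d).$$
The suffix $z$ at cut $i$ is independent of $(\sigma_{i-1},x_i)$. So $c(\sigma_{i-1},x_i,z)\ne c(\sigma_i,z)$ with probability at most $\eta$. Summing over $i$ gives the error bound.

Each row of $\tilde c^{(i)}$ is determined by $\sigma_i$, so this matrix has rank at most $W$. Apply (1). ∎

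### B. Proof of Thm. 1

Fix a test with primitives $K,K'$ on links $j,l$, and let $c(x)\in\{0,1\}$ indicate that it fires. Then $c(x)=1$ exactly when
$$T_j(x)^{-1}T_l(x)\in A:=\{g\in SE(3):K\cap gK'\ne\emptyset\}.$$
Apply quantifier elimination, treating the coefficients of $K$ and $K'$ as parameters. It shows that membership in $A$ is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in the entries of $g$. All constants here and below are absolute.

*Step 1: rounding to the grid.* Fix all coordinates except $x_i$, at arbitrary values. The relative pose is then either constant or of the form $UZ_i(\pm\theta_i(x_i))V$, with $U,V$ fixed.

Each defining polynomial becomes an ordinary or trigonometric polynomial of bounded degree in $\theta_i$. It either vanishes identically or has $O(1)$ zeros in the joint's range. Since $\theta_i$ is monotone, $[0,1]$ splits into $O(1)$ intervals, possibly single points, on which $c$ is constant. So $c$ is nonconstant on at most $C_1$ of the $N$ grid intervals, for an absolute constant $C_1$.

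Let $c^\circ(x)$ be the value of $c$ at the center of the cell of $x$. Moving to the center one coordinate at a time gives
$$\Pr[c^\circ\ne c]\le C_1d/N.$$

*Step 2: covering the prefixes.* Fix a cut $i$. Let $j'$ be the first link with index at most $i$ on the path from $j$ to the root, and define $l'$ likewise. Indices decrease along these paths. Hence $T_{j'}$ and $T_{l'}$ depend only on the prefix, while the joints from $j'$ to $j$ and from $l'$ to $l$ belong to the suffix. Therefore
$$T_j^{-1}T_l=U(z)\,M(p)\,V(z),\qquad M(p)=T_{j'}^{-1}T_{l'}\in SE(3).$$

For any $m$ suffixes, the $m$ values $c(p,z)$ are thus determined by the signs of $O(m)$ polynomials of bounded degree in $M(p)$. By Fact 1, the sets $\{z:c^\circ(p,z)=1\}$ have $O(m^6)$ traces on any $m$ suffix cells.

Choose a maximal family of prefixes whose sets pairwise differ on more than an $\eta$ fraction of suffixes. By Fact 2 it has $W=O(\eta^{-6})$ members, and by maximality it provides a map $\pi_i$ as in Lemma 4. We obtain a step function $\tilde c$ with
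$$\Pr[\tilde c\ne c]\le C_1d/N+d\eta,\qquad\|\tilde c\|_{\rm ch}=O(\eta^{-3}).$$

*Step 3: adding the tests.* Take $\eta=\varepsilon/(4dn)$ and $N\ge4C_1dn/\varepsilon$, so that each test is approximated with error at most $\varepsilon/(2n)$. Summing over the tests, put
$$F^*=2\sum c-1,\qquad F=2\sum\tilde c-1.$$
Then $\mathbb E|F-F^*|\le\varepsilon$, and the triangle inequality gives $\|F\|_{\rm ch}=O(n(dn/\varepsilon)^3)$.

On $\mathcal X'$ we have $f=1$ and $F^*\ge1$. On the free space we have $f=F^*=-1$. On the remaining set $\mathcal X_{\rm forb}\setminus\mathcal X'$ we have $fF^*=-1$. So $\mathcal L(F^*)=2\Pr[\mathcal X_{\rm forb}\setminus\mathcal X']$. The hinge function is $1$-Lipschitz, so $\mathcal L(F)\le\mathcal L(F^*)+\varepsilon$. ∎

### C. Proof of Cor. 2

Identify $\{0,1\}^d$ with the cells of resolution $N=2$. Let $c_1,\dots,c_k$ be the indicators of the inequalities. At every cut, the sets $\{z:c_j(p,z)=1\}$ are nested as $p$ varies. So the hypothesis of Lemma 4 holds with $W=1+1/\eta$.

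Take $\eta=\varepsilon/(4dk)$ and
$$F=2\Big(\sum_j\tilde c_j-t\Big)+1.$$
With $c_j$ in place of $\tilde c_j$, this function has hinge loss zero. Hence $\mathcal L(F)\le2kd\eta=\varepsilon/2$ and $\|F\|_{\rm ch}=O(k\sqrt{dk/\varepsilon})$. Apply Thm. 2 with accuracy $\varepsilon/2$. ∎

### D. Proof of Thm. 4

Let $g_s(x)$ be $+1$ if $s\cdot x$ is within $1/8$ of $\mathbb Z$, $-1$ if it is within $1/8$ of $\mathbb Z+\frac12$, and $0$ otherwise. Where $g_s\ne0$, it equals $f_s$ and the clearance is at least $1/(8\sqrt d)$. Since $s\cdot x$ is uniform modulo $1$, we have $\mathbb Eg_s=0$ and $\mathbb Eg_s^2=\mathbb E|g_s|=1/2$.

If $s\ne\pm s'$, the two vectors are linearly independent, so $s\cdot x$ and $s'\cdot x$ are independent modulo $1$. The $2^{d-1}$ functions $\sqrt2\,g_s$ with $s_1=1$ are therefore orthonormal. Bessel's inequality, applied to each coordinate of $\phi$, gives
$$\sum_{s:\,s_1=1}2\,\|\mathbb E[g_s\phi]\|^2\le\mathbb E\|\phi\|^2\le1.$$
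So some $s$ has $\|\mathbb E[g_s\phi]\|\le2^{-d/2}$. For this $s$,
$$\gamma/2\le\mathbb E\big[g_s(\langle\alpha,\phi\rangle+b)\big]=\langle\alpha,\mathbb E[g_s\phi]\rangle\le2^{-d/2}.\qquad∎$$

### E. Proof of Thm. 5

Suppose such a learner uses at most $d^\lambda$ samples, where $\lambda\ge1$. Use the LWE assumption with $k=d$ and $c=\lambda+2$. Turn each challenge pair $(a,b)$ into an example $(x,y)$ by
$$x=\frac{a+u}{q},\qquad t=\frac{b+u_0}{q},\qquad y=+1\iff\cos(2\pi t)\ge0.$$
Here $u\in[0,1)^d$ and $u_0\in[0,1)$ are uniform, with bits generated on demand. The point $x$ is uniform in $\mathcal X$.

Run the learner within its time bound. Accept if its classifier agrees with $y$ on at least a $0.505$ fraction of $d$ fresh examples.

If the pairs are uniform, each $y$ is a fair coin independent of $x$. We then accept with probability $o(1)$.

If they are LWE samples, $t$ differs from $s\cdot x$ modulo $1$ by at most
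$$(|e|+d+1)/q\le(d+2)/d^c.$$
Since $s\cdot x$ is uniform modulo $1$, we have $y\ne f_s(x)$ with probability at most $4(d+2)/d^c$. So all $d^\lambda+d$ labels are correct with probability $1-O(1/d)$. By the learner's guarantee and Hoeffding's inequality, we accept with probability at least $1/2-o(1)$. This contradicts LWE. ∎

### F. Proof of Thm. 6

Use the LWE assumption with $c=2$ and large $k$. It implies that one-way functions exist. Hence there is a stateless signature scheme, with deterministic verification, that is existentially unforgeable under chosen-message attack [28]. Generate a key pair. Messages are vectors $a\in\mathbb Z_q^k$.

*Constraints.* Write verification as a Boolean circuit of polynomial size. Take as *base variables* $a_1,\dots,a_k$ and the wires of the circuit. Acceptance is expressed by polynomially many constraints on at most three base variables each. They state that input wires hold the bits of the $a_j$, that gates are computed correctly, and that the output is $1$.

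For each constraint add a *check variable*, which ranges over its satisfying assignments and must agree with each base variable involved. Every requirement now relates one base variable to one check variable. An assignment meeting all requirements contains a valid signature of $a$, and one can be computed from any valid signature.

*The scene.* Links $1,\dots,k$ form a chain in which joint $j$ translates by $s_jx_j$ along the first axis. Link $k$ carries a point, which is tested against the $2k+1$ slabs where the first coordinate is within $1/4$ of an integer in $[-k,k]$. One of these tests fires exactly when $\cos(2\pi\sum_{j\le k}s_jx_j)\ge0$.

Each variable gets a further prismatic joint, whose range is divided equally among the variable's values. Base variables slide along the second axis and check variables along the third. The slider of $a_j$ is a child of link $j-1$, and all other sliders are children of the world.

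Consider a base slider and a check slider. Up to sign, their two joint coordinates are the second and third components of their relative displacement. We can therefore forbid any pair of their values with one test: a line parallel to the first axis on one slider, against an infinite rectangular prism parallel to it on the other. Forbid all inconsistent pairs. In the same way, with lines parallel to the third axis, make link $j$ collide with the slider of $a_j$ unless $x_j$ lies in interval number $a_j$ of the $q$ equal intervals of $[0,1]$.

Call a configuration *valid* if none of these additional tests fires. Validity can be decided without knowing $s$. The numbers of joints and tests are polynomial in $k$ and do not depend on $s$.

*The distribution.* Given a challenge pair $(a,b)$, put $t=(b+u_0)/q$, with $u_0$ uniform in $[0,1)$. Set $y=+1$ if $t$ is within $1/8$ of $\mathbb Z$, and $y=-1$ if it is within $1/8$ of $\mathbb Z+\frac12$. Otherwise discard the pair, which happens with probability $1/2$. Sign $a$, and let $x$ be the center of the box of valid configurations that encodes this signature.

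For LWE samples this defines a distribution $\mathcal D$. For every valid configuration $x'$ that encodes the same $a$, the sum $\sum_{j\le k}s_jx'_j$ is within
$$(|e|+k+1)/q\le(k+2)/k^2<1/8$$
of $t$ modulo $1$. So every such $x'$, including $x$, has true label $y$.

*The reduction.* Run the learner within its time bound on these examples, and answer its queries as follows.

- If the query is invalid, answer "forbidden".
- If it is valid and encodes a message already signed, return that example's label.
- Otherwise the query contains a forged signature. Stop and reject.

Accept if the resulting classifier agrees with $y$ on at least a $0.505$ fraction of $k$ fresh examples.

For LWE samples the simulation is exact unless a forgery occurs. A forgery has negligible probability, since an attacker with a signing oracle could run the whole experiment. So we accept with probability at least $1/2-o(1)$. For uniform pairs, each fresh $y$ is a fair coin independent of $x$, and we accept with probability $o(1)$. This contradicts LWE. ∎
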